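\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\dn}{\mathrm{down}}

\begin{document}
\title{Collaboratively Learning the Best Option by a Deadline:\\
The Optimal Speed--Accuracy Trade-off under Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of $N$ individuals faces a $K$-armed bandit. Each individual has $m$ memory states and looks at one uniformly random peer before each pull. Su, Zubeldia and Lynch showed that an imitation rule makes the whole group settle on the best arm, except with probability $e^{-\Omega(N)}$. They asked whether accuracy has to be paid for with speed. We study this question over \emph{all} rules. Let $e^{-\Phi}$ be the optimal probability that the group has not settled on the best arm by time $T$. We show:
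\begin{itemize}
\item For every $K$ and every $m>2K$, the exponent $\Phi$ is of order $T$ for deadlines between about $\log N$ and $N$. It is of order $mN\log T$ for $N^{1+\gamma}\le T\le e^{cN}$, where $\gamma>0$ is arbitrary.
\item For two arms and every fixed $m\ge3$, the exponent is of order $\min\{N\log T,\,N^{m-1}\}$ for all deadlines beyond a fixed power of $N$.
\item For two arms, $m\ge3$ and no deadline, we find the optimum exactly. It equals that of a single learner with $\binom{N+m-1}{m-1}$ memory states.
\end{itemize}
Thus a group can be far more accurate than imitation makes it, without any growth in individual memory. The price is a delay that is exponential in the gain, and no rule avoids it.
\end{abstract}

\section{Introduction}

A group often has to settle on one of several options whose quality is revealed only by noisy trials, and it has limited time to do so. For example:
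\begin{itemize}
\item Human society: consumers learn which product is best from their own purchases and from one another. Agreement is useful only if it comes while the product is still on the market.
\item Insect colonies and robot swarms: a colony that has lost its nest, or a swarm that must choose a work site, risks a bad choice if it hurries and is exposed if it waits.
\end{itemize}
Such tasks are multi-armed bandit problems played by individuals who remember very little. Cover and Hellman \cite{CH} proved that a lone learner with finitely many memory states cannot find the better of two arms with certainty. Su, Zubeldia and Lynch \cite{SZL} showed that a large group nearly can. In their dynamics an individual tries the arm preferred by a random peer and adopts it if it pays. With $K+1$ states each, $N$ individuals all learn the best arm with probability $1-e^{-\Omega(N)}$.

In their bounds, more exploration improves the success probability and worsens the convergence rate. They left open whether this tension is fundamental. Behind this lies a question about the model itself: \emph{given $N$ individuals with $m$ states each and a deadline $T$, how small can the failure probability be?}

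Two benchmarks frame the answer. An individual with unlimited memory can sample each arm about $T/(2K)$ times and keep the empirical best, which fails with probability $e^{-\Omega(T)}$. The dynamics of \cite{SZL}, with exploration probability $\mu$ and second best mean $p_2$, fail with probability at least $(\mu p_2/(eK))^N$ however long they run. This is because the first $N$ actions may all be adoptions of the second best arm by different individuals.

\paragraph{Contributions}
We determine the order of the optimal failure exponent $\Phi$ in the following ranges.
\begin{center}
\begin{tabular}{lll}
deadline & order of $\Phi$ & proved for\\ \hline
$C\log N\le T\le N$ & $T$ & all $K$, $m>2K$\\
$N^{1+\gamma}\le T\le e^{cN}$ & $mN\log T$ & all $K$, $m>2K$\\
$N^{C}\le T\le\infty$ & $\min\{N\log T,\,N^{m-1}\}$ & $K=2$, fixed $m\ge 3$
\end{tabular}
\end{center}
\begin{itemize}
\item Up to time $N$, a group with bounded memory keeps pace with the first benchmark. After that, time enters only through its logarithm. We prove this limit for every rule, by showing that any execution can be compressed into about $mN$ steps.
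\item The limit is attained by a simple rule in which fast \emph{scouts} imitate one another and slow \emph{voters} follow the scouts. Its failure probability is $T^{-\Theta(mN)}$. The constants in this exponent do not depend on the gap between the arms.
\item For two arms we follow the trade-off until it saturates, and compute its endpoint exactly. Three states, the memory used in \cite{SZL} for two arms, already give failure probability $e^{-\Theta(N^2)}$.
\end{itemize}
Section \ref{sec:concl} compares these results with earlier work and lists the ranges that remain open.

\section{Model and Algorithms}

\paragraph{Model}
There are $K\ge2$ arms with Bernoulli rewards. Their means are $1>p_1>p_2\ge\dots\ge p_K>0$. An \emph{instance} is an assignment of these means to the arms. As in \cite{SZL}, an individual may also pull no arm, which we treat as a NULL arm with reward $0$.

Each of the $N$ individuals has $m$ memory states and an independent Poisson clock of rate $1$. When its clock ticks, an individual in state $s$ does the following.
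\begin{enumerate}
\item It observes the state $s'$ of a uniformly random peer, possibly itself.
\item It pulls an arm $k$, possibly NULL, with probability $\alpha(k\mid s,s')$.
\item It receives a reward $R$ and draws its new state from a distribution $\beta(\cdot\mid s,s',k,R)$.
\end{enumerate}
A \emph{rule} consists of $\alpha$, $\beta$ and the initial states. It may depend on $N$, $m$, $T$ and the values of the means, but not on the instance. As in \cite{CH}, private randomization costs no memory.

In \cite{SZL} the update $\beta$ may not depend on $s'$. Allowing this dependence strengthens our impossibility results. Our rules obey the stricter convention, except in the case $p_1+p_2>1$ of Theorem \ref{thm:exact}.

Let $E_T$ be the event that no real arm other than the best is pulled after time $T$, and that every individual pulls the best arm infinitely often. Then $E_\infty=\bigcup_T E_T$ is the event that everyone eventually learns the best option. For $1\le T\le\infty$, define
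\[
\varepsilon(N,m,T)=\inf_{\text{rules}}\ \max_{\text{instances}}\ \PP(E_T^c),
\qquad
\Phi(N,m,T)=\log\frac1{\varepsilon(N,m,T)} .
\]

\paragraph{Learning dynamics: Algorithm 1 (scouts and voters)}
The parameters are an integer $d\ge1$ and a small $z>0$. There are $\lfloor N/2\rfloor$ scouts, and the other individuals are voters. The state of a scout is its preferred arm, which is initially arbitrary. The state of a voter is a vertex of a star with one ray of length $d$ for each arm, and is initially the center. This uses $K(d+1)+1$ states.
\begin{itemize}
\item A \textbf{scout} that observes a scout pulls the arm preferred by that scout. A scout that observes a voter takes the voter's recommendation with probability $z^3$, and otherwise pulls its own arm. The recommendation is arm $k$ if the voter is at the tip of ray $k$, and a uniformly random arm if the voter is not at a tip. The scout adopts the pulled arm if the reward is $1$.
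\item A \textbf{voter} that observes a scout preferring $k$ pulls arm $k$ with probability $z^6$. In all other cases it pulls arm $j$ if it is at the tip of ray $j$, and NULL if it is not at a tip. After pulling a real arm it moves one edge toward that arm's tip, unless it is already there.
\end{itemize}

\paragraph{Learning dynamics: Algorithm 2 (ladder)}
There are two arms $A,B$ with means $x,y$, and the states are $1,\dots,m$. The parameters are two tables $\up$ and $\dn$. An individual in state $s$ that observes $s'$ does one of three things.
\begin{itemize}
\item If $s<m$, then with probability $\up(s,s')$ it pulls $B$, and moves to $s+1$ if the reward is $1$.
\item If $s>1$, then with probability $\dn(s,s')$ it pulls $A$, and moves to $s-1$ if the reward is $1$.
\item Otherwise it keeps its state. It pulls $A$ if $s=1$, pulls $B$ if $s=m$, and pulls NULL if $1<s<m$.
\end{itemize}
We call the moves between states $j-1$ and $j$ the moves of \emph{level} $j$.

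\paragraph{System state}
Let $X_s$ be the number of individuals in state $s$. Under any rule, the \emph{configuration} $(X_1,\dots,X_m)$ is a continuous-time Markov chain on a set of size
\[
M=M(N,m)=\binom{N+m-1}{m-1}.
\]
We write $Ne^s$ for the configuration in which everyone is in state $s$.

\section{Main Results}

The letters $c,C$ denote positive constants that depend only on $K$, $m$ and the means. They may change from line to line. The threshold in ``$N$ large'' has the same dependence.

\subsection{Learnability by a Deadline}

\begin{theorem}\label{thm:main}
Let $K\ge2$ and $m>2K$. There are $c,C>0$ such that the following hold for $N$ large.
\begin{enumerate}
\item[(i)] If $C\log N\le T\le CN$, then $\ cT\le\Phi(N,m,T)\le 2m^3T$.
\item[(ii)] If $CN\le T\le e^{cN}$, then
\[
\frac{mN}{150K}\,\log\frac TN\ \le\ \Phi(N,m,T)\ \le\ 9\,mN\log T .
\]
\end{enumerate}
The upper bound in (ii) holds for every $m$ and every $T\ge N$.
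\end{theorem}

For $T\ge N^{1+\gamma}$, the two sides of (ii) differ by a factor that depends only on $K$ and $\gamma$. Equivalently, for $C\log N\le L\le cN$, failure probability $e^{-LN}$ takes time $e^{\Theta(L/m)}$. With unlimited memory, time $O(LN)$ would be enough.

\begin{proof}[{\bf Proof Sketch of Theorem \ref{thm:main}}]
A move whose probability is much smaller than $1/(NT)$ is unlikely to occur before the deadline, so the rule must rely on the other moves. Observing a peer does not change that peer. Because of this, any sequence of moves can be shortened to about $mN$ moves with the same outcome. Such a short sequence has probability $(NT)^{-O(mN)}$ on every instance. Hence two instances with different best arms both visit one particular configuration after the deadline with at least that probability. From there the next pull cannot be right for both. This is the first bound of the next lemma, which is proved in Appendix \ref{app:conv}.

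\begin{lemma}\label{lem:conv}
For every $K\ge 2$, every $m$, $N$ large and $1\le T<\infty$,
\[
\Phi(N,m,T)\le 2mN\log(CN^3T)
\qquad\text{and}\qquad
\Phi(N,m,T)\le m^3T+C\log(NT).
\]
\end{lemma}

For the other direction we use Algorithm 1. The scouts make mistakes, but the voters keep reintroducing the best arm, so a mistake is repaired before many voters have moved. A wrong consensus needs order $dN$ wrong steps by voters, and each costs a factor $z$. Appendix \ref{app:scouts} proves this with an exponential supermartingale.

\begin{lemma}\label{lem:scouts}
There are $z_0,c_0>0$, depending on $K$, $d$ and the means, such that for $N$ large, $e^{-c_0N}\le z\le z_0$ and every $T$, Algorithm 1 satisfies
\[
\PP(E_T^c)\ \le\ z^{dN/5}+dNz^{-5}\exp(-z^7T/d).
\]
\end{lemma}

The theorem follows by taking $z=z_0$ in (i) and $z=(N/T)^{1/9}$ in (ii).
\end{proof}

Lemma \ref{lem:scouts} is also of interest for fixed $z$. For any constant $L$, it gives transition probabilities independent of $N$ under which the group converges in typical time $O(\log N)$ and ends on a wrong arm with probability at most $e^{-LN}$.

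\subsection{Long Deadlines and the Limit of Accuracy}

The gain from waiting cannot continue forever, since the group has finitely many configurations. For two arms we locate the point where it stops.

\begin{theorem}\label{thm:long}
Let $K=2$ and $m\ge3$. There are $c,C>0$ such that, for $N$ large and $N^C\le T\le\infty$,
\[
c\,\min\{N\log T,\ N^{m-1}\}\ \le\ \Phi(N,m,T)\ \le\ C\,\min\{N\log T,\ N^{m-1}\}.
\]
\end{theorem}

\begin{theorem}\label{thm:exact}
Let $K=2$, $m\ge3$, $N\ge1$, and $\ell=\max\big\{\frac{p_1}{p_2},\frac{1-p_2}{1-p_1}\big\}$. Then
\[
\varepsilon(N,m,\infty)=\frac1{1+\ell^{\,M-2}},\qquad M=\binom{N+m-1}{m-1}.
\]
The infimum is approached by rules in which everyone starts in the same state. The inequality $\varepsilon(N,m,\infty)\ge1/(1+\ell^{M-2})$ holds for every $K$.
\end{theorem}

In particular $\varepsilon(N,m,\infty)=\varepsilon(1,M,\infty)$. This makes precise the ``amplified shared memory'' suggested in \cite{SZL}. For example, $200$ individuals with three states each are exactly as good as one individual with $20{,}301$ states.

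\begin{proof}[{\bf Proof Sketch of Theorems \ref{thm:long} and \ref{thm:exact}}]
The odds between the possible outcomes of a rule are a ratio of polynomials of degree at most $M-2$ in the transition rates. This limits how much the odds can change when two arms are swapped (Appendix \ref{app:conv}).

For the other direction we run Algorithm 2, with each level much slower than the one below. Suppose that $n$ individuals are in states $1,\dots,j$, and that $h$ of them are in state $j$. The other $n-h$ reach equilibrium before $h$ changes. Only an individual in state $j-1$ can increase $h$, and a decrease is triggered mainly by observing state $1$. So $h$ is a birth--death chain, and its bias is the verdict of a group of $n-h$ individuals with $j-1$ states. These biases multiply along the chain. Their exponents therefore add, following the recursion
\begin{equation}\label{eq:hockey}
M(n,j)=\sum_{i=0}^nM(i,j-1).
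\end{equation}
Appendix \ref{app:long} tunes the ladder to meet a deadline. Appendix \ref{app:exact} tunes it to lose nothing in the exponent.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

We have shown that speed and accuracy are in conflict for every bounded-memory rule in a well-mixed group, and we have found the rate of exchange. The closest earlier work is the following.
\begin{itemize}
\item The model and the scouts' imitation step come from Su, Zubeldia and Lynch \cite{SZL}, whose dynamics build on those of Celis, Krafft and Vishnoi \cite{CKV}. The sequel \cite{SZL2} obtains failure probability $e^{-\Omega(N)}$ on regular and doubly-stochastic graphs. These papers analyze particular dynamics. We optimize over all rules, and do not study how the algorithm of \cite{SZL} itself depends on $\mu$.
\item Cover and Hellman \cite{CH} showed that the optimal long-run fraction of wrong pulls for one $M$-state learner with two arms is $1/(1+\ell^{M-1})$. The impossibility half of Theorem \ref{thm:exact} is the counterpart of their bound for learners that must eventually stop exploring. The device of rarely leaving the extreme states is also theirs \cite{CH,HC}. Finite sample sizes for a single learner are studied in \cite{CFH}; see also the survey \cite{BOS}. Star-shaped confidence counters are a familiar idea in that literature; see, for example, \cite{GEW}.
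\item Owen and Horowitz \cite{OH} bound the sensitivity of a Markov chain by counting degrees in the tree formula. Their \emph{nested hysteresis} uses a hierarchy of time scales to reach sensitivity $2^n-1$ with $n$ distinguishable binding sites. Our ladder borrows this idea of nesting. Here, however, the individuals are identical, and each sees only one random peer.
\item The compression of executions (Lemma \ref{lem:prune}) is the pruning and shortening argument of Esparza, Raskin and Weil-Kennedy for immediate observation Petri nets \cite{ERW,RWE}. We add a loop erasure to get the coefficient $m-1$. Lemma \ref{lem:lump} is a quantitative form of Simon--Ando aggregation \cite{SA}.
\end{itemize}

Some ranges remain open. For $N\ll T\le N^{1+o(1)}$, our bounds differ by a factor of at most $O(\log N)$. For $K\ge3$ we do not determine the dependence on $K$, the exponent when $m\le2K$, or the exponent when $T>e^{cN}$. Finally, our finite-deadline rules choose their initial configuration, and we do not know whether a common initial state gives the same bounds.

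\appendix

\section{Limits on All Rules}\label{app:conv}

Fix a rule, and fix two instances that differ by swapping the means $p_1$ and $p_2$. A \emph{move} is a triple $(s,s',t)$ with $t\ne s$: an individual in state $s$ observes $s'$ and goes to $t$.

\begin{lemma}\label{lem:prune}
Suppose that a sequence of moves from a set $\mathcal H$ leads from configuration $a$ to configuration $b$. Put $L_0=m^{m^3}$.
\begin{enumerate}
\item[(a)] Starting from $a$, some set of at most $m^3$ individuals, observing only members of that set, can come to occupy every state occupied in $b$, using at most $L_0$ moves from $\mathcal H$.
\item[(b)] Some sequence of at most $(m-1)N+L_0$ moves from $\mathcal H$ leads from $a$ to $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Group the individuals into at most $m^2$ \emph{bunches} according to their initial and final states. We choose at most $m$ \emph{representatives} from each bunch.

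If a bunch has at most $m$ members, all of them are representatives and keep their trajectories. Otherwise, assign a different member to each state $s$ that the bunch ever visits. That representative copies a member who reaches $s$ first. It then waits in $s$ until the last time the bunch occupies $s$, and from then on copies a member who is in $s$ at that time.

Every representative has the initial and final state of its bunch. At every time, each state occupied in the original sequence is occupied by a representative. When the original sequence makes the move $(s,s',t)$, some representatives must go from $s$ to $t$. They can do so one at a time. If $s'\ne s$ they observe a representative in state $s'$, and if $s'=s$ they observe themselves. So the representatives have an execution of their own. They have at most $L_0$ joint states, and deleting cycles leaves at most $L_0$ moves. This proves (a).

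For (b), attach every other individual to a representative of its bunch. While in a state $s$ other than its final state, it waits until the representative is about to leave $s$ for the last time, and then makes the same move. It leaves each state at most once, so it makes at most $m-1$ moves and ends in its final state.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conv}}

Let $\kappa=\min_k\min\{p_k,1-p_k\}$. The probability of a move $(s,s',t)$ means the probability of going to $t$, given $s$ and $s'$. Its values on the two instances differ by a factor of at most $1/\kappa$. Call a move \emph{heavy} if its probability is at least $1/(2mNT)$ on one of the instances, and \emph{light} otherwise. Two facts hold on both instances.
\begin{itemize}
\item Light moves occur at total rate at most $1/(2T)$. So a time interval of length at most $T$ contains none with probability at least $1/2$.
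\item If an individual is in a position to make a given heavy move, then it does so at the next tick of the group with probability at least $q=\kappa/(2mN^3T)$.
\end{itemize}

\paragraph{First bound.}
In the directed graph of configurations and heavy moves, choose a closed strongly connected component $\mathcal C$ that is reachable from the initial configuration. Fix $b\in\mathcal C$. For $N$ large, the sequences in Lemma \ref{lem:prune}(b) have length at most $mN$.

On either instance, the first ticks lead into $\mathcal C$ with probability at least $q^{mN}$. If time $T$ has not yet passed, the group then stays in $\mathcal C$ until $T$ with probability at least $1/2$. The following ticks lead to $b$ with probability at least $q^{mN}$. So $b$ is visited at or after time $T$ with probability at least $q^{2mN}/2$.

Starting from $b$, the first real arm to be pulled has the same law on both instances, because no reward is seen before it. On one of the instances, it is therefore the best arm with probability at most $1/2$. If it is another arm, or if no real arm is ever pulled, then $E_T$ fails. Hence $\varepsilon(N,m,T)\ge q^{2mN}/4$.

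\paragraph{Second bound.}
Suppose first that heavy moves can lead to a configuration that occupies states $s,s'$ with $\alpha(k\mid s,s')\ge1/(4KNT)$ for some real arm $k$. Take the individuals given by Lemma \ref{lem:prune}(a). With probability at least $e^{-m^3T}$, none of their clocks ticks by time $T$. With probability at least $q^{L_0}/(4KN^3T)$, the next ticks carry out their moves and then a pull of $k$. Arm $k$ is suboptimal on at least one of the instances. On that instance, $\PP(E_T^c)\ge e^{-m^3T}(NT)^{-C}$.

Otherwise, real arms are pulled at total rate at most $1/(4T)$ until the first light move. So with probability at least $1/4$, no real arm is pulled by time $T$. The time and the arm of the first real pull have the same joint law on both instances. Hence $\PP(E_T^c)\ge1/8$ on one of them. \qed

\subsection{Proof of the Impossibility Half of Theorem \ref{thm:exact}}

We use the forest formula \cite[Chapter 6, Lemma 3.3]{FW}. Consider a finite Markov chain that reaches a set $\mathcal W$ from every state. A \emph{forest} gives each state outside $\mathcal W$ one outgoing transition, without creating a cycle. Its weight is the product of the rates of these transitions. The formula says that the probability of entering $\mathcal W$ at $b$, starting from $a\notin\mathcal W$, is the weight of the forests that lead from $a$ to $b$ divided by the weight of all forests.

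Let $A$ be the best arm of the first instance. Both instances have the same possible transitions, and hence the same closed classes. Let $\mathcal U$ be the union of the closed classes in which $A$ is pulled and no other real arm is. Let $\mathcal V$ be the union of the other closed classes. Learning fails almost surely if the chain enters $\mathcal V$ on the first instance, or $\mathcal U$ on the second. If either set is unreachable, one instance fails with probability $1$.

Otherwise the initial configuration is transient, and there are at most $M-2$ transient configurations. Let $O$ and $O'$ be the odds of $\mathcal U$ against $\mathcal V$ on the two instances. Every rate is a nonnegative combination of $1$, the means of the arms, and their complements. So the swap changes every rate by a factor in $[1/\ell,\ell]$. The forest formula gives $O\le\ell^{2(M-2)}O'$.

If both failure probabilities were below $1/(1+\ell^{M-2})$, we would have $O>\ell^{M-2}$ and $O'<\ell^{-(M-2)}$. This is a contradiction. \qed

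\section{Scouts and Voters}\label{app:scouts}

\subsection{Proof of Lemma \ref{lem:scouts}}

Let $S=\lfloor N/2\rfloor\ge N/3$ be the number of scouts and $V=N-S\ge N/2$ the number of voters. Call the tip of the best arm's ray the \emph{right tip}. Define:
\begin{itemize}
\item $W$, the number of scouts that do not prefer the best arm, and $Y=(S-W)/N$;
\item $U$, the number of voters that are not at the right tip;
\item $D$, the sum of the voters' distances to the right tip.
\end{itemize}
Then $U\le D\le2dU$, and initially $D=dV$. The configuration $W=U=0$ is absorbing, and in it everyone always pulls the best arm.

Let $\tau$ be the first time that $D>3dV/2$. Before $\tau$, at most $3V/4$ voters are at wrong tips. So at least $N/8$ voters recommend the best arm with probability at least $1/K$. A transition changes at most one of $W$ and $D$, and the rates before $\tau$ satisfy
\begin{align*}
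W\to W-1:&\ \text{ at least } p_1W\big(Y+z^3/(8K)\big), &
W\to W+1:&\ \text{ at most } p_2WY+z^3UY,\\
D\to D-1:&\ \text{ at least } z^6UY, &
D\to D+1:&\ \text{ at most } z^6W .
\end{align*}
Put
\[
\Delta_i=z^{4-3i/S},\qquad \Psi=z^{-D}\exp\Big(\sum_{i=1}^W\Delta_i\Big).
\]
Fix $\eta\in(0,1/2]$ such that $2b:=p_1(1-\eta)-p_2(1+\eta)>0$. We have $\Delta_W\le z$ and $\Delta_{W+1}/\Delta_W\le e^{9c_0}$. So for $z_0$ and $c_0$ small,
\[
1-e^{-\Delta_W}\ge(1-\eta)\Delta_W,\qquad e^{\Delta_{W+1}}-1\le(1+\eta)\Delta_W .
\]
Before $\tau$, the generator $\mathcal L$ therefore satisfies
\[
\frac{\mathcal L\Psi}{\Psi}\le-\Delta_WW\Big(2bY+\frac{p_1z^3}{16K}\Big)+2z^3\Delta_WUY-\frac{z^6}{2}UY+z^5W .
\]

Consider the second term. If $bW\ge2z^3U$, it is at most $b\Delta_WWY$. Otherwise $W/S\le6z^3/b$, so for $z_0$ small we have $\Delta_W\le2z^4$, and the term is at most $z^6UY/4$. Write $\phi=1-W/S$. Then $Y\ge\phi/3$ and $\Delta_W=z^{1+3\phi}$, so in both cases
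\[
\frac{\mathcal L\Psi}{\Psi}\le-c\,z\,(\phi+z^3)z^{3\phi}\,W-\frac{z^6}4UY+z^5W .
\]
The function $(\phi+z^3)z^{3\phi}$ is log-concave on $[0,1]$ and is at least $z^3$ at both endpoints. Hence it is at least $z^3$ throughout. Also $UY\ge U/3-W$. For $z_0$ small we conclude that, before $\tau$,
\begin{equation}\label{eq:drift}
\mathcal L\Psi/\Psi\le-z^6(W+U)/12 .
\end{equation}

By \eqref{eq:drift}, $\Psi$ stopped at $\tau$ is a nonnegative supermartingale. Its initial value is at most $e^{zN}z^{-dV}$. Therefore, for $z_0$ small,
\[
\PP(\tau<\infty)\le e^{zN}z^{dV/2}\le z^{dN/5}.
\]

Next, $\mathcal L\log\Psi\le\mathcal L\Psi/\Psi$, because $\log t\le t-1$. Moreover $0\le\log\Psi\le2d\log(1/z)(W+U)$. So for $z_0$ small, \eqref{eq:drift} gives $\mathcal L\log\Psi\le-(z^7/d)\log\Psi$ before $\tau$. Initially $\log\Psi\le dN/z$. It follows that
\[
\EE[\log\Psi(T);\,T<\tau]\le (dN/z)\exp(-z^7T/d).
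\]
Unless $W=U=0$, we have $\log\Psi\ge z^4$. Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The upper bounds follow from Lemma \ref{lem:conv}. For the lower bounds take $d=\lfloor(m-1)/K\rfloor-1$. Then $d\ge1$, Algorithm 1 uses at most $m$ states, and $m\le(d+2)K\le3dK$.

With $z=z_0$, Lemma \ref{lem:scouts} gives $\Phi\ge c\min\{T,N\}$ for $T\ge C\log N$. This proves (i).

For (ii) take $z=(N/T)^{1/9}$, which is admissible when $CN\le T\le e^{cN}$. Then $z^7T=Nz^{-2}$, so for $C$ large the second term in Lemma \ref{lem:scouts} is smaller than the first. Hence
\[
\Phi\ge\frac{dN}{45}\log\frac TN-\log2\ge\frac{mN}{150K}\log\frac TN . \tag*{\qed}
\]

\section{Separation of Time Scales}

Consider a finite continuous-time Markov chain with rates $Q$, whose states are partitioned into blocks. Let $G$ be one of the following:
\begin{itemize}
\item a stationary law of the chain;
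\item the expected time spent in each state before hitting some target blocks, assumed finite.
\end{itemize}
For a block $\mathcal B$ with $G(\mathcal B)>0$, let $\nu_{\mathcal B}=G(\cdot\mid\mathcal B)$. The \emph{lumped chain} jumps from $\mathcal B$ to $\mathcal B'$ at rate $\sum_{a\in\mathcal B}\nu_{\mathcal B}(a)Q(a,\mathcal B')$.

\begin{lemma}\label{lem:lump}
\begin{enumerate}
\item[(a)] In the first case, the numbers $G(\mathcal B)$ are stationary for the lumped chain. In the second case, the two chains have the same mean hitting time and the same probability of ending in each target block.
\item[(b)] Call some transitions inside $\mathcal B$ \emph{fast}. Suppose that under the fast transitions alone, some state of $\mathcal B$, the \emph{root}, is hit in mean time at most $H$ from everywhere in $\mathcal B$. Let $\pi$ be the stationary law of the fast transitions. If the other transitions have total rate at most $\omega$ at each state of $\mathcal B$, then $|\nu_{\mathcal B}(f)-\pi(f)|\le2H\omega$ for every $f:\mathcal B\to[0,1]$.
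\end{enumerate}
\end{lemma}

\begin{proof}
(a) Summing the balance equations of $G$ over each block gives the balance equations of the lumped chain. In the second case their solution on the visited blocks is unique, because a target is reachable from each of these blocks. So the expected occupation times agree, and so do the flows into the targets.

(b) Let $F$ be the generator of the fast transitions. Let $g(a)$ be the expected integral of $f-\pi(f)$ under $F$, from $a$ until the root is hit. Then $|g|\le H$, and $Fg=\pi(f)-f$ away from the root. The identity also holds at the root, since $\pi(Fg)=0$ and the root has positive mass.

On $\mathcal B$ the balance equations read $GF=\mathrm{out}-\mathrm{in}$. Here $\mathrm{out}$ is the flow along the other transitions out of each state, and $\mathrm{in}\ge0$ is the flow along them into each state, plus the initial mass in the second case. The entries of $GF$ sum to zero, so both vectors have the same total, which is at most $\omega G(\mathcal B)$. Taking the inner product with $g$ gives the claim.
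\end{proof}

Blocks with $G(\mathcal B)=0$ play no role, and for them we set $\nu_{\mathcal B}=\pi$.

Our lumped chains will be birth--death chains, for which we record three standard formulas. Take a chain on $\{0,\dots,n\}$ with forward rates $f_h>0$ and backward rates $b_h$, and put $\rho_h=b_h/f_h$ for $0<h<n$. Then
\begin{equation}\label{eq:bd}
\frac{\pi(h)}{\pi(n)}=\frac{b_n}{f_h}\prod_{i=h+1}^{n-1}\rho_i\quad(h<n),
\qquad
\PP_h(\text{hit $0$ before $n$})=\frac{\sum_{k=h}^{n-1}\rho_1\cdots\rho_k}{\sum_{k=0}^{n-1}\rho_1\cdots\rho_k}.
\end{equation}
The mean time from $h$ to $h+1$ is $\sum_{i\le h}f_i^{-1}\rho_{i+1}\cdots\rho_h$. So if all products of consecutive $\rho_i$ are at most $C$, the mean time to hit $n$ is at most $Cn^2/\min_hf_h$.

\section{Proof of Theorem \ref{thm:long}}\label{app:long}

The upper bound follows from Appendix \ref{app:conv}. For the lower bound we may assume $T<\infty$, since $\Phi$ is nondecreasing in $T$. Let $N$ be large and
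\[
\exp(-N^{m-2})\le\delta\le N^{-6}.
\]
Run Algorithm 2 with
\[
\up(j-1,s')=\delta^{4j}\big(\ind{s'=j}+\delta\big),\qquad
\dn(j,s')=\delta^{4j}\big(\ind{s'=1}+\delta\big),\qquad 2\le j\le m,
\]
subject to two exceptions. At level $2$, the added $\delta$ is present only when $s'=m$. In $\dn(m,\cdot)$ it is absent. Then $Ne^1$ and $Ne^m$ are absorbing, and in them everyone pulls $A$ and $B$ respectively. Start with $\lfloor N/2\rfloor$ individuals in state $m$ and the rest in state $1$.

\subsection{The Lower Levels}

Let $1\le j<m$ and $1\le n<N$. Put $n$ individuals in states $1,\dots,j$, and freeze the others in higher states, at least one of them in state $m$. The moves of levels $2,\dots,j$ then form an irreducible chain $\Sigma_j(n)$. The bounds below are uniform in the frozen states.

For $j\ge2$, call state $1$ \emph{right} and state $j$ \emph{wrong} if $A$ is best, and the reverse if $B$ is best. The \emph{root} of $\Sigma_j(n)$ is the configuration with all $n$ individuals in the right state.

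\begin{lemma}\label{lem:levels}
For $2\le j<m$ and $1\le n<N$, the chain $\Sigma_j(n)$ has the following properties.
\begin{enumerate}
\item[(a)] It hits the root in mean time at most $\delta^{-4j-2}$ from every configuration.
\item[(b)] The root has stationary probability at least $c$.
\item[(c)] The wrong state is occupied with stationary probability at most $C(e^{-cn^{j-1}}+\sqrt\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$. Lump $\Sigma_j(n)$ by $h=X_j$, call the lower levels fast, and write $n'=n-h$. Block $h$ is a single configuration if $j=2$ or $h=n$. Otherwise it is $\Sigma_{j-1}(n')$. Level $j$ has total rate at most $2N\delta^{4j}$. By (a) for $j-1$ and Lemma \ref{lem:lump}, the law $\nu_h$ is within $4N\delta^2\le\delta$ of the stationary law of the block. This holds for either choice of $G$.

In units of $\delta^{4j}$, the lumped rates are
\[
h\to h+1:\ \ y\,\nu_h(X_{j-1})\Big(\frac hN+\delta_j\Big),
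\qquad
h\to h-1:\ \ x\,h\Big(\frac{\nu_h(X_1)}N+\delta_j\Big),
\]
where $\delta_j=\delta$ for $j\ge3$ and $\delta_2=\delta X_m/N\ge\delta/N$. The \emph{right end} is $h=0$ if $A$ is best and $h=n$ if $B$ is best. Orient the chain so that forward means toward the right end.

Let $0<h<n$. The forward rate is at least $chn'/N$, directly if $j=2$, and by (b) for $j-1$ if $j\ge3$. If $j=2$, then $\rho_h\le(p_2/p_1)(1+N\delta)\le e^{-c}$. If $j\ge3$, then (c) for $j-1$ gives
\begin{equation}\label{eq:rho}
\rho_h\le C\big(e^{-c(n-h)^{j-2}}+\sqrt\delta\big).
\end{equation}
Only boundedly many $\rho_h$ exceed $1$, so every product of distinct $\rho_h$ is at most $C$. Moreover
\begin{equation}\label{eq:prod}
\prod_{h=1}^{n-1}\rho_h\le C\big(e^{-cn^{j-1}}+\sqrt\delta\big).
\end{equation}
This is clear for $j=2$. For $j\ge3$, if the exponential term in \eqref{eq:rho} is the larger one for every $h$, multiply the bounds. Otherwise one factor is at most $C\sqrt\delta$, and the rest have product at most $C$.

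The right end is left at rate at most $\delta_jn$, and the wrong end at rate at least $c\delta_jn$. Interior forward rates are at least $cn/N$. Now apply \eqref{eq:bd}. Relative to the right end, the interior has total stationary mass at most $CN^2\delta\le C\sqrt\delta$. The wrong end has relative mass at most $C$ times \eqref{eq:prod}. The wrong state is empty at the right end, so (c) follows.

The same bounds show that the right end has mass at least $c$. If $B$ is best or $j=2$, the right end is the root. Otherwise it is the block $\Sigma_{j-1}(n)$, which has the same root, and $\nu_0$ gives that root mass at least $c$. This proves (b).

All forward rates are at least $c\delta/N$ in our units. So the right end is hit in mean time at most $CN^3\delta^{-4j-1}$. Suppose it is not a single configuration. From there, in mean time at most $\delta^{-4j+2}$, the chain either hits the root or leaves the block. It leaves first with probability at most $2N\delta^2\le1/2$. So the mean time to the root is at most $2(CN^3\delta^{-4j-1}+\delta^{-4j+2})\le\delta^{-4j-2}$. This proves (a).
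\end{proof}

\subsection{The Top Level}

Start the whole chain anywhere with $0<X_m<N$. Lump it by $h=X_m$, with targets $h=0$ and $h=N$. The interior estimates above apply with $j=m$ and $n=N$. Thus forward rates are at least $c\delta^{4m}$, products of distinct $\rho_h$ are at most $C$, and \eqref{eq:rho} holds. Since $\delta\ge\exp(-N^{m-2})$, we have $\rho_h\le\delta^c$ for all $h\le3N/4$. The birth--death formulas give two conclusions.
\begin{enumerate}
\item[(1)] The set $\{h=0\}\cup\{h=N\}$ is hit in mean time at most $\delta^{-C}$.
\item[(2)] The wrong end is hit first with probability at most $\delta^{cN}$. If $B$ is best, this holds from $h=\lfloor N/2\rfloor$. If $A$ is best, it holds from every $0<h\le N/2$.
\end{enumerate}
If $B$ is best, the right end is the absorbing configuration $Ne^m$, and nothing more is needed.

Suppose that $A$ is best. The chain may then leave $h=0$ again, so we bound its absorption time separately. From a configuration with $h=0$ other than $Ne^1$, the next ticks carry one individual up to state $m$ with probability at least $\delta^C$. This takes at most $m-2$ ticks. By (1), an end is then hit in mean time at most $\delta^{-C}$. If that end is $h=N$, the chain is absorbed.

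The rate of the step from $h=1$ to $h=0$ is proportional to $X_1$. So, given that the end is $h=0$, the last step is taken from the root of block $1$ with probability at least $\nu_1(\text{root})\ge c$. In that case all individuals but one are in state $1$. With probability at least $\delta^C$, the next $m-2$ ticks bring the remaining one down to state $1$.

Abandon such an attempt as soon as it departs from this plan, and start another. Each attempt has mean length at most $\delta^{-C}$ and ends in absorption with probability at least $\delta^C$. So the mean absorption time is at most $\delta^{-C}$ from every configuration. The expected number of steps from $h=0$ to $h=1$ is then at most $N\delta^{-C}$. By (2), the chain is absorbed at $Ne^m$ with probability at most $\delta^{cN}$.

On both instances, repeated use of Markov's inequality now gives, for a constant $C_1$,
\[
\PP(E_T^c)\le\delta^{cN}+2^{-\lfloor T\delta^{C_1}/2\rfloor}.
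\]
Take $\delta=\max\{T^{-1/(C_1+2)},\exp(-N^{m-2})\}$, which is admissible when $T\ge N^{6(C_1+2)}$. Then $T\delta^{C_1}\ge\delta^{-2}\ge N^6/\delta$, so the second term is at most $\delta^N$. Therefore
\[
\Phi\ge cN\log(1/\delta)\ge c\min\{N\log T,\ N^{m-1}\}. \tag*{\qed}
\]

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

The impossibility half is in Appendix \ref{app:conv}. Put $r=x/y$. We prove the following.

\begin{lemma}\label{lem:exact}
Fix $N\ge1$, $m\ge3$ and finitely many pairs $(x,y)\in(0,1)^2$. There are ladders, started at $Ne^2$, that are absorbed almost surely at $Ne^1$ or $Ne^m$, with odds of $Ne^1$ against $Ne^m$ arbitrarily close to $r^{M-2}$ for all these pairs at once.
\end{lemma}

If $p_1+p_2\le1$, then $\ell=p_1/p_2$, the two instances have $r=\ell^{\pm1}$, and the theorem follows.

If $p_1+p_2>1$, use failures instead of successes. An individual now descends on a zero reward from $B$ and climbs on a zero reward from $A$. An individual in state $1$ always pulls $A$, and after a zero reward it climbs with probability $\up(1,s')$. State $m$ is treated symmetrically. The configuration follows the same chain as before, with $x$ equal to one minus the mean of $B$ and $y$ equal to one minus the mean of $A$. Again $r=\ell$ when $A$ is best and $r=1/\ell$ when $B$ is best.

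\begin{proof}[Proof of Lemma \ref{lem:exact}]
Use the tables
\begin{align*}
\up(1,s')&=\ind{s'=2}+u_2\ind{s'\ge3}, &
\dn(2,s')&=\theta\,\ind{s'\le2}+v_2\ind{s'\ge3},\\
\up(j-1,s')&=\sigma\lambda_ju_j, &
\dn(j,s')&=\sigma\lambda_j\big(\ind{s'=1}+v_j\big)\qquad(3\le j\le m),
\end{align*}
where $v_m=0$ and all other parameters are positive. Both $Ne^1$ and $Ne^m$ are absorbing. The latter is reachable from every configuration except $Ne^1$, so absorption is certain.

The parameters are chosen in the order
\[
v_2,u_2;\quad u_3,v_3;\ \dots;\ u_{m-1},v_{m-1};\quad u_m;\quad \Lambda;\quad \lambda_3,\dots,\lambda_m;\quad\theta .
\]
Each is sufficiently small given the earlier ones, except for a balancing constant $\Lambda$. The value of $\sigma$ is set in Step 2. We write $f\propto g$ if $f/g$ is a positive constant independent of $(x,y)$, times a factor that these choices make as close to $1$ as we wish.

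\medskip\noindent\textbf{Step 1: level 2 when someone is above it.}
Let $n=X_1+X_2$ satisfy $1\le n<N$, and ignore the moves of probability $\theta$. Then $h=X_2$ is a birth--death chain with rates
\[
h\to h+1:\ \ y(n-h)\frac{h+u_2(N-n)}N,\qquad h\to h-1:\ \ xhv_2\frac{N-n}N .
\]
Let $\pi$ be its stationary law, and let $\xi_2(n)$ and $\zeta_2(n)$ be the stationary means of $X_1$ and $X_2$. Set $\xi_2(0)=\zeta_2(0)=0$.

For $0<h<n$ we have $\pi(h)/\pi(n)=O(v_2)$, uniformly in $u_2$. For fixed $v_2$ and $h>0$ we have $\pi(h)/\pi(0)=O(u_2)$. Hence
\[
\xi_2(n)/\zeta_2(n)\propto\pi(0)/\pi(n)\propto r^n .
\]

\medskip\noindent\textbf{Step 2: removing level 2.}
Lump the non-absorbed configurations by $(X_3,\dots,X_m)$, with $G$ the expected occupation time before absorption. Call the level-2 moves fast, except those of probability $\theta$. Let $\theta\to0$ with $\sigma=O(\theta^N)$. By Lemma \ref{lem:lump}, in each block with $1\le n<N$ the law $\nu$ tends to the law of Step 1.

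The block $n=N$ has states $h=X_2\in\{1,\dots,N\}$. Its fast moves only increase $h$, so $\nu(N)\to1$. This is the only block from which $Ne^1$ is entered, and the lumped rate of doing so is $\theta x\nu(1)$.

The expected number of entries into this block, counting the start, equals the expected number of exits. Per unit of time spent in the block, it is $O(\sigma+\theta\nu(1))$. Balancing the flows into and out of $\{1,\dots,h\}$ therefore gives, for $1\le h<N$,
\[
\nu(h)\,y\,\frac{h(N-h)}N=\nu(h+1)\,\theta x(h+1)+O\big(\sigma+\theta\nu(1)\big).
\]
Iterating, we obtain
\[
\nu(1)=(1+o(1))\,a_N(\theta r)^{N-1},\qquad a_N=\prod_{h=1}^{N-1}\frac{(h+1)N}{h(N-h)} .
\]

Set $\sigma=a_N\theta^N/(\lambda_m\Lambda)$, and define $\zeta_2(N)=N$ and $\xi_2(N)=r^{N-1}$. After division by $\sigma$, the lumped rates converge to those of the following \emph{reduced chain} on $(X_3,\dots,X_m)$.
\begin{itemize}
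\item The moves of levels $3,\dots,m$ keep their rates, with the factor $\sigma$ removed and with $X_1,X_2$ replaced by $\xi_2(n),\zeta_2(n)$.
\item When $n=N$, the chain is absorbed at $Ne^1$ at rate $\lambda_m\Lambda x\,\xi_2(N)$.
\end{itemize}
The reduced chain is absorbed almost surely, so the absorption probabilities converge as well. It remains to analyze the reduced chain.

\medskip\noindent\textbf{Step 3: the middle levels.}
For $3\le j<m$ and $1\le n\le N$, we define $\xi_j(n)$ and $\zeta_j(n)$ recursively, with $\xi_j(0)=\zeta_j(0)=0$. Let $\pi$ be the stationary law on $\{0,\dots,n\}$ for the rates
\[
h\to h+1:\ \ u_j\,y\,\zeta_{j-1}(n-h),\qquad
h\to h-1:\ \ xh\Big(\frac{\xi_{j-1}(n-h)}N+v_j\Big).
\]
Put
\[
\zeta_j(n)=\sum_hh\,\pi(h),\qquad
\xi_j(n)=\begin{cases}\sum_h\pi(h)\,\xi_{j-1}(n-h),&n<N,\\[2pt] \pi(0)\,\xi_{j-1}(N),&n=N.\end{cases}
\]

These quantities describe levels $3,\dots,j$ of the reduced chain acting on $n$ individuals, with absorption switched off. Indeed, lump that chain by $h=X_j$. By induction and Lemma \ref{lem:lump}, its lumped rates in units of $\lambda_j$ are as close as we wish to the displayed ones, once each $\lambda_{i+1}$ is small enough given $\lambda_3,\dots,\lambda_i$. So $\zeta_j(n)$ approximates the stationary mean of $X_j$. For $n<N$, $\xi_j(n)$ approximates the stationary mean of $X_1$. For $n=N$, it approximates the mean absorption rate divided by $\lambda_m\Lambda x$.

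For $0<h<n$ we have $\pi(h)/\pi(0)=O(u_j)$, uniformly in $v_j$. Since $\xi_{j-1}(0)=0$, the term $h=0$ dominates $\xi_j(n)$. For fixed $u_j$ and $h<n$ we have $\pi(h)/\pi(n)=O(v_j)$, so the term $h=n$ dominates $\zeta_j(n)$. Hence
\[
\frac{\xi_j(n)}{\zeta_j(n)}\ \propto\ \xi_{j-1}(n)\frac{\pi(0)}{\pi(n)}\ \propto\ r^n\prod_{i=1}^n\frac{\xi_{j-1}(i)}{\zeta_{j-1}(i)} .
\]
By \eqref{eq:hockey} and induction from $j=2$,
\begin{equation}\label{eq:exp}
\xi_j(n)/\zeta_j(n)\ \propto\ r^{\,M(n,j)-1-\ind{n=N}},\qquad 2\le j<m,\quad1\le n\le N .
\end{equation}

\medskip\noindent\textbf{Step 4: the top level.}
Lump the reduced chain by $h=X_m$, and write $h=-1$ for $Ne^1$. The chain starts at $h=0$. Level $m$ and absorption both have rates $O(\lambda_m)$, so Lemma \ref{lem:lump} applies for small $\lambda_m$. In units of $\lambda_m$, the lumped rates for $0\le h<N$ are as close as we wish to
\[
f_h=u_m\,y\,\zeta_{m-1}(N-h)\ \text{ upward},\qquad
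b_h=\begin{cases}\Lambda x\,\xi_{m-1}(N),&h=0,\\ (h/N)\,x\,\xi_{m-1}(N-h),&h>0,\end{cases}\ \text{ downward}.
\]
By \eqref{eq:bd}, the odds of $Ne^1$ against $Ne^m$ for these rates are
\[
\sum_{k=0}^{N-1}\ \prod_{h=0}^k\frac{b_h}{f_h}.
\]
Every term contains one factor $\Lambda$, and term $k$ contains $u_m^{-k-1}$. So for small $u_m$ the last term dominates, whatever $\Lambda$ is. By \eqref{eq:exp} and \eqref{eq:hockey}, the odds are
\[
\propto\ \Lambda\,r^N\prod_{i=1}^N\frac{\xi_{m-1}(i)}{\zeta_{m-1}(i)}\ \propto\ \Lambda\,r^{M-2}.
\]
The constant of proportionality depends neither on $(x,y)$ nor on $\Lambda$. Choose $\Lambda$ to be its reciprocal. This proves the lemma, and with it Theorem \ref{thm:exact}.
\end{proof}

\end{document}
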